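\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{cleveref}
\usepackage[letterpaper,left=3cm,right=3cm,top=1in,bottom=1in]{geometry}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{A Note on the Optimal Evaluation of PAC-Bayes Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A PAC-Bayes risk certificate needs an upper confidence bound on the in-sample Gibbs risk, which is normally computed from repeated passes over the dataset.
  Equal treatment of the examples can be wasteful by an arbitrarily large factor, whichever concentration inequality is used.
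  This note gives an adaptive method that is valid at every dataset size and, for any fixed number of loss evaluations per example, asymptotically optimal among all sampling methods, including the constant.
\end{abstract}

\section{Overview}

Fix a dataset \(s=\{z_1,\dots,z_m\}\), a loss \(\ell\in[0,1]\) and a PAC-Bayes posterior \(\rho\).
The in-sample Gibbs risk \(L_s(\rho):=\frac1m\sum_{j=1}^m\E_{H\sim\rho}\,\ell(H,z_j)\) rarely has a closed form, so it has to be bounded by sampling.
\citet{langford01} evaluate each posterior sample on the whole dataset.
\citet{biggs22}, sharpening a result of \citet{biggsguedj22}, obtains much more from the same \(n\) passes by drawing a fresh sample for every evaluation.

\begin{theorem}[\citealp{biggs22}]\label{th:old}
  Let \(n\in\mathbb N\), \(\delta\in(0,1)\), and let \(H_{ij}\) be i.i.d.\ from \(\rho\). With probability at least \(1-\delta\),
  \[ L_s(\rho)\le\kl^{-1}\Bigg(\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\ell(H_{ij},z_j),\ \frac1{nm}\log\frac1\delta\Bigg), \]
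  where \(\kl\) is the Bernoulli relative entropy and \(\kl^{-1}(q,c):=\sup\{p\in[0,1]:\kl(q,p)\le c\}\).
\end{theorem}

With \(L=L_s(\rho)\), this bound overshoots by about \(\sqrt{2L(1-L)\log(1/\delta)/(nm)}\).
One way to reduce the overshoot is a better tail inequality \citep{bentkus04,mattner15}.
For instance, if the examples are drawn at random, the bound of \citet{gaffke05} is now known to be valid \citep{vlassis26} and to attain the Gaussian width for the total variance of the loss \citep{ming26}.
Another way is to treat the examples as strata and learn the allocation of \citet{neyman34}, as in \citet{etore10}.
The worst-case price of this learning, in variance, is of order \(m^{-1}n^{-4/3}\) up to logarithms \citep{carpentier12}.
The appeal of \Cref{th:old}, however, is that \(n\) can stay fixed as \(m\) grows.
The price is then of the same order as the variance itself, and these results do not say how tight a certificate can be.

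\paragraph{Adaptive method.}
Let \(P_j\) be the law of \(\ell(H,z_j)\) under \(H\sim\rho\).
We call \((P_1,\dots,P_m)\) the \emph{instance} and the uniform distribution \(G_s\) on this list its \emph{profile}.
Laws on \([0,1]\), and distributions over such laws, carry the weak topology.
Write \(\mu(P)\) and \(\sigma^2(P)\) for the mean and variance of \(P\), so that \(L_s(\rho)=\int\mu\,dG_s\).

A \emph{method with budget} \(n\in(0,\infty)\) makes at most \(nm\) evaluations on every run and outputs a number \(U\).
For each evaluation it chooses \(j\), using its past observations and its own randomness, and sees a fresh draw from \(P_j\).\footnote{Every instance is realised by \(\ell(h,z_j)=h_j\) and \(\rho=P_1\otimes\dots\otimes P_m\). For this posterior, re-using a sample on a new example is the same as drawing a fresh one. Our lower bounds therefore also cover methods that re-use posterior samples.}
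It is a \emph{certificate} if \(\Pr(L_s(\rho)\le U)\ge1-\delta\) on every instance.
We measure it by its \emph{excess} \(\E(U-L_s(\rho))_+\).

The optimal certificate is built from rules that act on one example at a time.
For \(d\in\{1,2,4,\dots\}\), \emph{rounding} moves a loss at random to an adjacent point of \(\mathcal X_d:=\{0,1/d,\dots,1\}\), preserving its mean.
A \emph{rule} fixes some \(d\), reads rounded draws from an unknown law \(P\), stops after \(N\ge0\) of them, and reports a number \(\varphi\).
It may be randomised.
We require that \(N\) and \(|\varphi|\) are bounded by a constant, and that \(\E_P\varphi=\mu(P)\) for every \(P\).
The report need not be a sample mean.
With \(d=1\), for example, a rule may read three losses, report their common value if they agree, and otherwise report \((1+\bar X)/3\), where \(\bar X\) averages some further losses.

For a distribution \(G\) over laws on \([0,1]\), define the cost and variance of a rule \(r\), and the best variance at cost \(n\), by
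\[ c(r,G):=\int\E_PN\,dG(P),\qquad v(r,G):=\int\Var_P\varphi\,dG(P),\qquad V(G,n):=\inf_{r:\,c(r,G)\le n}v(r,G). \]
Throughout, \(Z\) is standard normal with distribution function \(\Phi\), and
\[ q_\delta:=\Phi^{-1}(1-\delta),\qquad\psi(b):=\E(b+Z)_+,\qquad\kappa_\delta:=\psi(q_\delta). \]

\begin{theorem}[Main Result]\label{th:new}
  Fix \(n\in(0,\infty)\) and \(\delta\in(0,\frac12)\).
  \begin{enumerate}
    \item[(i)] For every \(m\) there is a method \(U^*_m\) with budget \(n\), depending only on \((m,n,\delta)\), such that for all \(s\), \(\rho\) and \(\ell\in[0,1]\), with probability at least \(1-\delta\), \(L_s(\rho)\le U_m^*\).
    Along every sequence of instances whose profiles converge to some \(G\),
    \[ \limsup_{m\to\infty}\sqrt m\;\E\big(U^*_m-L_s(\rho)\big)_+\le\kappa_\delta\sqrt{V(G,n)}. \]
    \item[(ii)] For every sequence \(U_m\) of certificates with budget \(n\) and every \(G\), there is a sequence of instances whose profiles converge to \(G\) and along which
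    \[ \liminf_{m\to\infty}\sqrt m\;\E\big(U_m-L_s(\rho)\big)_+\ge\kappa_\delta\sqrt{V(G,n)}. \]
    If \(G\) is carried by Bernoulli laws, this remains true when only losses \(\ell\in\{0,1\}\) are allowed.
  \end{enumerate}
\end{theorem}

A single certificate is thus locally asymptotically minimax at every profile.
\Cref{section:savings} shows that its constant is strictly smaller than that of \Cref{th:old} whenever the limiting risk lies in \((0,1)\), and that the gain over every possible analysis of full passes is unbounded.
Suppose, for example, that a fraction \(\alpha\) of the examples have a fair-coin loss and the rest have zero loss.
Every certificate based on \(n\) full passes then has at least \(\alpha/(4n)\) in place of \(V\), whereas \(V\le3\alpha^2/(2n)\) once \(n\ge4\log_2(1/\alpha)+9\).
For fixed \(n\), \(V\) can also exceed the variance of the Neyman allocation by an arbitrarily large factor.

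The optimality in \Cref{th:new} is asymptotic, counts only loss evaluations, and concerns methods that treat the loss as a black box.
The lower-order terms of \(U_m^*\) are large, and we do not claim that it beats \Cref{th:old} at a given finite \(m\).

The closest earlier result that we know is due to \citet{lee21}, who estimate the fraction of positively biased coins in a population.
They show that an optimised unbiased single-coin rule is within a constant factor of every adaptive algorithm, when the populations are known and the number of flips per coin is capped.
The idea of comparing with such rules is theirs.
\Cref{th:new} gives the exact constant for our problem, with an unknown profile and no cap.
For a fixed design, \citet{zhang05} gives information bounds for sums of latent variables in mixture models, and our lower bound can be seen as an adaptive counterpart.
The same sampling problem also arises in language model evaluation.
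There \citet{cheng26} find optimal widths up to constants when repeated runs agree, \citet{hoci} uses repeated runs to improve on bounds from pooled counts, and \citet{predictable} studies adaptive allocation with predictable weights.

\Cref{section:proof} contains the proof. \Cref{section:savings} gives a simpler closed-form certificate and quantifies the savings.

\section{Proof of \Cref{th:new}}\label{section:proof}

Part (i) follows by learning a good rule from a small pilot sample (\Cref{th:upper}).
Part (ii) takes more work.
We show that unbounded rules are no better than bounded ones (\Cref{th:bias,th:truncation}), find one perturbation of the profile that is hard for all adaptive methods (\Cref{th:direction}), and convert it into a bound on the excess (\Cref{th:lower}).

We first record some properties of rules.
Let \(P^{(d)}\) be the law of a rounded draw from \(P\).
Its weights are integrals of continuous functions against \(P\), and \(\E_PN\) and \(\Var_P\varphi\) are polynomials in these weights.
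Hence \(c(r,G)\) and \(v(r,G)\) are continuous in \(G\).
Rounding to \(\mathcal X_{2d}\) and then to \(\mathcal X_d\) has the same law as rounding directly to \(\mathcal X_d\), so any rule can be run from a finer grid.
In particular two rules can be mixed at random, which mixes their costs and variances, so \(V(G,\cdot)\) is convex.
It is finite, since a rule may read one loss \(X\) with probability \(p=\min\{n,1\}\) and report \(X/p\), reporting zero otherwise.
Therefore \(V(G,\cdot)\) is continuous on \((0,\infty)\).

\paragraph{The certificate.}
Say that a rule has \emph{order} \(k\) if it can be run from \(\mathcal X_{2^k}\) and has \(N,|\varphi|\le k\). Set
\[ k:=\max\{2,\lfloor(\log m)^{1/3}\rfloor\},\qquad M:=\lceil\sqrt m\,\rceil,\qquad\eta:=\frac{\delta}{4m^{1/4}}, \]
\[ \gamma:=\frac{k^2}{\sqrt M}\Big((2^k+1)^{k/2}+\sqrt{2\log(4m/\delta)}\Big)=m^{-1/4+o(1)}. \]
The method has three steps.
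\begin{enumerate}
  \item Draw \(M\) examples uniformly with replacement, and read a string \(x\in\mathcal X_{2^k}^k\) of \(k\) rounded losses from each.
  For a rule \(r\) of order \(k\), let \(\hat c(r)\) and \(\hat v(r)\) be the averages over these strings of \(\E[N\mid x]\) and \(\E[\varphi^2\mid x]-x_1x_2\).
  Here the rule is fed the string \(x\), and the expectation is over its own randomness.
  \item Among the rules of order \(k\) with \(\hat c(r)\le n-3\gamma\), choose \(\hat r\) with \(\hat v(\hat r)\) within \(\gamma\) of the infimum.
  \item Run \(\hat r\) independently on every example, with fresh evaluations, to obtain \(\varphi_1,\dots,\varphi_m\). Output
  \begin{equation}\label{eq:certificate}
    \frac1m\sum_{j=1}^m\varphi_j+q_{\delta-2\eta}\sqrt{\frac{(\hat v(\hat r)+\gamma)_+}{m}}+\frac{2k}{\eta m}.
  \end{equation}
\end{enumerate}
If no rule qualifies in the second step, or if the budget is ever about to be exceeded, stop and output \(1\).
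Call the output \(U_m^*\).

As in \citet{romano00} and \citet{austern22}, a normal approximation bound makes the Gaussian quantile valid in finite samples.
We use that of \citet{goldstein10}: for independent centred \(\xi_j\) with total variance \(\tau^2>0\), the Wasserstein-1 distance between \(\sum_j\xi_j\) and \(\tau Z\) is at most \(\tau^{-2}\sum_j\E|\xi_j|^3\).
So if \(|\xi_j|\le b\), there is a coupling with
\begin{equation}\label{eq:coupling}
  \E\Big|\sum\nolimits_j\xi_j-\tau Z\Big|\le b.
\end{equation}

\begin{theorem}[Learned rule]\label{th:upper}
  The method \(U_m^*\) has the properties in \Cref{th:new}(i).
\end{theorem}

\begin{proof}
  The pilot strings are i.i.d.\ on a set of size \((2^k+1)^k\).
  The \(\ell_1\) distance between their empirical and true distributions has mean at most \(\sqrt{(2^k+1)^k/M}\), and changing one string changes it by at most \(2/M\).
  By McDiarmid's inequality it is at most \(\gamma/k^2\) with probability at least \(1-\delta/(4m)\ge1-\eta\).
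  The two functions averaged in the first step are bounded by \(k^2\) and have means \(c(r,G_s)\) and \(v(r,G_s)\).
  On this event, therefore,
  \begin{equation}\label{eq:pilot}
    |\hat c(r)-c(r,G_s)|\le\gamma\quad\text{and}\quad|\hat v(r)-v(r,G_s)|\le\gamma\qquad\text{for all rules of order }k.
  \end{equation}

  The output \(1\) is never too small, so for validity it suffices to consider the value \(\tilde U\) that \eqref{eq:certificate} would take if the budget were ignored.
  Condition on a pilot for which \eqref{eq:pilot} holds and \(\hat r\) exists.
  The variables \(\xi_j=\varphi_j-\mu(P_j)\) are independent, centred and bounded by \(2k\), with \(\tau^2=m\,v(\hat r,G_s)\le m(\hat v(\hat r)+\gamma)\).
  Since \(q_{\delta-2\eta}>0\), \eqref{eq:coupling} and Markov's inequality give
  \[ \Pr(\tilde U<L_s(\rho))\le\Pr(\tau Z<-q_{\delta-2\eta}\tau)+\Pr\Big(\Big|\sum\nolimits_j\xi_j-\tau Z\Big|>\frac{2k}\eta\Big)\le\delta-\eta. \]
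  Adding the probability that \eqref{eq:pilot} fails proves validity.

  Now let \(G_s\to G\), and fix a rule \(r\) with \(c(r,G)<n\) and a number \(w>v(r,G)\).
  Since \(U^*_m=O(k)\), failure of \eqref{eq:pilot} contributes \(O(k/m)\) to the excess.
  Suppose \eqref{eq:pilot} holds and \(m\) is large.
  Then \(r\) qualifies in the second step, so
  \[ v(\hat r,G_s)\le\hat v(\hat r)+\gamma\le v(r,G_s)+3\gamma\le w. \]
  The pilot uses \(kM\le\gamma m\) evaluations, and \(c(\hat r,G_s)\le n-2\gamma\).
  By Hoeffding's inequality, the budget is exceeded with probability at most \(e^{-2m\gamma^2/k^2}=o(m^{-1/2})\).
  Finally, \(\E(b+tZ)_+\) is nondecreasing in \(b\) and in \(t\ge0\), so \eqref{eq:coupling} gives, conditionally on the pilot,
  \[ \sqrt m\,\E(\tilde U-L_s(\rho))_+\le\sqrt w\,\psi(q_{\delta-2\eta})+\frac{2k}{\sqrt m}+\frac{2k}{\eta\sqrt m}\longrightarrow\kappa_\delta\sqrt w. \]
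  The infimum of the admissible \(w\) is \(V(G,n)\), by continuity of \(V(G,\cdot)\).
\end{proof}

\paragraph{The lower bound.}
Fix a grid \(\mathcal X_d\), and identify the laws on it with the simplex \(\Delta\subset\mathbb R^d\) of weights of the nonzero grid points.
Let \(\|b\|_{C^2}\) be the largest absolute value on \(\Delta\) of \(b\) and its partial derivatives of order at most two.
The next result says that a small smooth bias is cheap to remove.
It uses the randomised multilevel estimator of \citet{rhee15} and \citet{blanchet15}, with a final level that keeps everything bounded.

\begin{theorem}[Bias removal]\label{th:bias}
  Let \(b\) be a polynomial on \(\Delta\) and \(\zeta\in(0,1)\).
  There is a bounded randomised statistic \(A\), reading a bounded number of draws and at most \(\zeta\) on average, such that for all \(P\in\Delta\),
  \[ \E_PA=b(P),\qquad\E_PA^2\le C_d\|b\|_{C^2}^2/\zeta, \]
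  where \(C_d\) depends only on \(d\).
\end{theorem}

\begin{proof}
  Assume \(b\ne0\), and let \(C_d\) vary from line to line.
  Let \(\hat P_l\) be the empirical law of the first \(2^l\) draws and \(\hat P_l'\) that of the next \(2^l\).
  For a large integer \(T\), put
  \[ A_0:=b(\hat P_0),\qquad A_l:=b(\hat P_l)-\tfrac12\big(b(\hat P_{l-1})+b(\hat P_{l-1}')\big)\quad(1\le l\le T). \]
  As \(\hat P_l\) is the midpoint of \(\hat P_{l-1}\) and \(\hat P'_{l-1}\), Taylor's theorem gives \(|A_l|\le C_d\|b\|_{C^2}|\hat P_{l-1}-\hat P'_{l-1}|^2\).
  The fourth moment of a centred average of \(2^l\) bounded i.i.d.\ variables is \(O(4^{-l})\), so \(\E_PA_l^2\le C_d\|b\|_{C^2}^24^{-l}\) for \(0\le l\le T\).

  Since \(b\) is a polynomial, \(b(P)=\E_Pf(X_1,\dots,X_t)\) for some \(t\) and some function \(f\).
  Then \(b(\hat P_T)\) is the average of \(f\) over all \(t\)-tuples from the first \(2^T\) draws.
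  Let \(\tilde b\) be the average over tuples with distinct indices, which has mean \(b(P)\), and put \(A_{T+1}:=\tilde b-b(\hat P_T)\).
  We have \(|A_{T+1}|\le t^2\|f\|_\infty2^{-T}\) and \(\sum_{l=0}^{T+1}\E_PA_l=b(P)\).

  Choose level \(l\in\{0,\dots,T+1\}\) with probability \(p_l:=\zeta2^{-3l/2}/4\) and report \(A=A_l/p_l\).
  With the remaining probability, read nothing and report zero.
  This is unbiased, its expected cost is at most \(\sum_lp_l2^l\le\zeta\), and
  \[ \E_PA^2=\sum_{l=0}^{T+1}\frac{\E_PA_l^2}{p_l}\le\frac{C_d\|b\|_{C^2}^2}{\zeta}\sum_{l\ge0}2^{-l/2}+\frac{12\,t^4\|f\|_\infty^2}{\zeta}\,2^{-T/2}. \]
  For large \(T\) the second term is smaller than the first.
\end{proof}

Now fix \(G\), \(\eps\in(0,1)\), and a smooth probability density \(\nu\) on \(\mathbb R^d\) supported in \(\Delta\).
With \(P\sim G\) and \(Q\sim\nu\) independent, define the smoothed profile
\[ \Gamma:=(1-\eps)\operatorname{Law}\big((1-\eps)P^{(d)}+\eps Q\big)+\eps\operatorname{Uniform}(\Delta). \]
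For a finite string \(x\) over \(\mathcal X_d\), write \(P^x:=\prod_iP(\{x_i\})\) and \(\Gamma(x):=\int P^x\,d\Gamma(P)>0\).

A \emph{plan} is a randomised stopping time \(N\), possibly unbounded.
We describe it by the probabilities \(a(x)\) that \(N>|x|\) when the draws begin with \(x\).
Plans correspond exactly to the functions with \(0\le a(xy)\le a(x)\le1\) for all strings \(x\) and letters \(y\).
The probability of stopping exactly at \(x\) is \(\bar a(x)\), where \(\bar a(\emptyset)=1-a(\emptyset)\) and \(\bar a(xy)=a(x)-a(xy)\).
Let \(\E_a\) refer to the experiment in which \(P\sim\Gamma\), the draws are i.i.d.\ from \(P\), and \(D\) is the string read.
Let \(\mathcal A_t\) be the set of plans with \(\E_aN=\sum_xa(x)\Gamma(x)\le t\). Define
\[ V_*:=\inf\big\{\E_a(\varphi(D)-\mu(P))^2:\ a\in\mathcal A_n,\ \E_a\varphi(D)^2<\infty,\ \E_a[\varphi(D)\mid P]=\mu(P)\text{ a.s.}\big\}. \]

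\begin{theorem}[Truncation]\label{th:truncation}
  \(V_*\ge(1-\eps)^3\,V\big(G,n/(1-\eps)\big)\).
\end{theorem}

\begin{proof}
  Take \((a,\varphi)\) as in the definition of \(V_*\).
  Given rounded draws with law \(P\in\Delta\), draw \(Q\sim\nu\) and replace each draw, with probability \(\eps\), by a draw from \(Q\).
  This simulates draws from \(P':=(1-\eps)P+\eps Q\).
  Run the plan on at most \(t\) of these, and set
  \[ Y_t:=\frac{\varphi(D)\one\{N\le t\}-\eps\mu(Q)}{1-\eps},\qquad\text{so that}\qquad Y_t-\mu(P)=\frac{\varphi(D)\one\{N\le t\}-\mu(P')}{1-\eps}. \]
  There are finitely many strings of length at most \(t\), so \(Y_t\) is bounded.
  When the unrounded law is drawn from \(G\), the distribution of \(P'\) is at most \(\Gamma/(1-\eps)\).
  Hence the cost of \(Y_t\) under \(G\) is at most \(n/(1-\eps)\), and its mean squared error under \(G\) is at most
  \[ (1-\eps)^{-3}\,\E_a\big(\varphi(D)\one\{N\le t\}-\mu\big)^2\xrightarrow[t\to\infty]{}(1-\eps)^{-3}\,\E_a(\varphi(D)-\mu)^2. \]

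  It remains to remove the bias \(b_t(P):=\mu(P)-\E_PY_t\).
  The polynomial \(\beta_t(P):=\mu(P)-\sum_{|x|\le t}\bar a(x)\varphi(x)P^x\) equals \(\E_a[\varphi(D)\one\{N>t\}\mid P]\) for \(\Gamma\)-almost every \(P\).
  It therefore tends to zero in \(L^1(\Gamma)\), and so in \(L^1\) of Lebesgue measure on \(\Delta\). For \(P\in\Delta\),
  \[ (1-\eps)\,b_t(P)=\int\beta_t\big((1-\eps)P+\eps Q\big)\nu(Q)\,dQ=\eps^{-d}\int_\Delta\beta_t(P')\,\nu\Big(\frac{P'-(1-\eps)P}{\eps}\Big)dP'. \]
  The first expression shows that \(b_t\) is a polynomial.
  Differentiating the second shows that \(\|b_t\|_{C^2}\to0\).
  Add to \(Y_t\) the statistic of \Cref{th:bias} for \(b_t\), computed from fresh draws.
  The sum is a rule with cost at most \(n/(1-\eps)+\zeta\), and its variance exceeds that of \(Y_t\) by at most \(C_d\|b_t\|_{C^2}^2/\zeta\).
  Let \(t\to\infty\) and then \(\zeta\to0\), using the continuity of \(V(G,\cdot)\).
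\end{proof}

In what follows, conditioning on a string \(x\) refers to the distribution \(P^x\,d\Gamma(P)/\Gamma(x)\).
For a bounded measurable \(g:\Delta\to\mathbb R\), define the bounded function
\[ F_g(x):=\Var(\mu\mid x)+2\Cov(\mu,g\mid x)-\E[g\mid x]^2. \]
Draw a \emph{random instance} \(P_1,\dots,P_m\) i.i.d.\ from \(\Gamma\), run a method on it, and let \(x^j\) be the string observed at example \(j\).
As a function of the instance, the likelihood of any history is proportional to \(\prod_jP_j^{x^j}\).
So given the history at any time, including the method's own randomness, the \(P_j\) are independent and \(P_j\) has its conditional distribution given \(x^j\).

The first step of the next proof is the usual duality between unbiased estimators and least favourable submodels \citep{vandervaart91,zhang05}.
The remaining steps make the submodel work against every adaptive method.

\begin{theorem}[Least favourable direction]\label{th:direction}
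  For every \(w<V_*\) there is a bounded measurable \(g\) with \(\int g\,d\Gamma=0\) such that, for every sequence of methods with budget \(n\) run on the random instance, the final strings satisfy
  \[ \frac1m\sum_{j=1}^mF_g(x^j)\ge w-O_{\Pr}(m^{-1/2}). \]
\end{theorem}

\begin{proof}
  \emph{One plan.}
  Fix \(a\in\mathcal A_n\) and let \(e:=\mu-\E[\mu\mid D]\). Then
  \begin{equation}\label{eq:dual}
    \E_aF_g(D)=\E_ae^2+2\E_a[eg]-\E_a\big[\E[g\mid D]^2\big].
  \end{equation}
  Suppose the supremum over \(g\) is finite, and write it as \(\E_ae^2+B\).
  Optimising over multiples of \(g\) gives \((\E_a[eg])^2\le B\,\E_a[\E[g\mid D]^2]\).
  Thus \(\E[g\mid D]\mapsto\E_a[eg]\) is a well-defined linear functional of \(L^2\) norm at most \(\sqrt B\).
  By the Riesz theorem there is a function \(\chi(D)\) with \(\E_a\chi^2\le B\) and \(\E_a[\chi g]=\E_a[eg]\) for all \(g\).
  Put \(\varphi:=\E[\mu\mid D]+\chi\).
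  Then \(\varphi-\mu=\chi-e\) is orthogonal to every \(g\), so \(\E_a[\varphi\mid P]=\mu(P)\) almost surely.
  Also \(\E_a(\varphi-\mu)^2=\E_ae^2+\E_a\chi^2\le\E_ae^2+B\).
  We conclude that \(\sup_g\E_aF_g(D)\ge V_*\).

  \emph{All plans.}
  The set \(\mathcal A_n\) is convex, and by Fatou's lemma it is compact in the product topology.
  The map \(a\mapsto\E_aF_g(D)=\sum_x\bar a(x)\Gamma(x)F_g(x)\) is affine.
  It is continuous on \(\mathcal A_n\), since strings longer than \(t\) contribute at most \(\|F_g\|_\infty n/t\).
  By \eqref{eq:dual} it is concave in \(g\).
  The theorem of \citet{fan53} states that \(\min_a\sup_g=\sup_g\min_a\) for a function that is convex and lower semicontinuous in \(a\) on a compact convex set, and concave in \(g\).
  So there is a single \(g\) with \(\E_aF_g(D)\ge w\) for all \(a\in\mathcal A_n\).
  Centring \(g\) increases \eqref{eq:dual} by \((\int g\,d\Gamma)^2\), so we may assume \(\int g\,d\Gamma=0\).

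  The function \(t\mapsto\inf_{a\in\mathcal A_t}\E_aF_g(D)\) is bounded, convex and nonincreasing on \([0,\infty)\).
  Let \(-\lambda\le0\) be the slope of a supporting line at \(n\). Every plan of finite cost then satisfies
  \begin{equation}\label{eq:lagrange}
    \E_a[F_g(D)+\lambda N]\ge w+\lambda n.
  \end{equation}

  \emph{All methods.}
  Define \(u_0:=F_g\) and
  \[ u_{t+1}(x):=\min\Big\{F_g(x),\ \lambda+\sum_y\frac{\Gamma(xy)}{\Gamma(x)}u_t(xy)\Big\}. \]
  These functions are bounded by \(\|F_g\|_\infty\) and decrease to a limit \(u\), which satisfies
  \[ u\le F_g,\qquad u(x)\le\lambda+\sum_y\frac{\Gamma(xy)}{\Gamma(x)}u(xy). \]
  By backward induction, \(u_t(\emptyset)\) is the left side of \eqref{eq:lagrange} for some plan with \(N\le t\). Hence \(u(\emptyset)\ge w+\lambda n\).

  As the method runs, track \(\sum_ju(x^j)\) plus \(\lambda\) times the number of evaluations so far.
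  If example \(j\) is chosen, the next letter is \(y\) with conditional probability \(\Gamma(x^jy)/\Gamma(x^j)\).
  The tracked process is therefore a submartingale.
  It has bounded increments and at most \(nm\) steps, so the martingale in its Doob decomposition has variance \(O(m)\).
  At termination,
  \[ \sum_jF_g(x^j)\ge\sum_ju(x^j)\ge m\,u(\emptyset)-\lambda nm-O_{\Pr}(\sqrt m)\ge mw-O_{\Pr}(\sqrt m).\qedhere \]
\end{proof}

The last ingredient is a version of the H\'ajek--Le Cam argument with a Gaussian prior.
Because the method is adaptive, we must allow the limiting information to be random.

\begin{theorem}[Local excess bound]\label{th:lower}
  Let \(U_m\) be methods with budget \(n\) that are valid on all instances in \(\Delta^m\), and let \(\mathcal U\) be an open set containing \(\Gamma\).
  Let \(\mathcal E_m\) be the supremum of \(\sqrt m\,\E(U_m-L_s(\rho))_+\) over instances in \(\Delta^m\) with profile in \(\mathcal U\).
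  Then \(\liminf_m\mathcal E_m\ge\kappa_\delta\sqrt{V_*}\).
\end{theorem}

\begin{proof}
  We may assume \(V_*>0\) and pass to a subsequence on which \(\mathcal E_m\) tends to its lower limit \(\mathcal E<\infty\).
  Fix \(0<\zeta<w<V_*\), take \(g\) from \Cref{th:direction}, and put \(\tau^2:=\int g^2\,d\Gamma\).
  On the random instance, define
  \begin{align*}
    W_m&:=\sqrt m\,U_m-\frac1{\sqrt m}\sum_j\E[\mu\mid x^j], & R_m&:=\frac1{\sqrt m}\sum_j\big(\mu(P_j)-\E[\mu\mid x^j]\big),\\
    Y_m&:=\frac1{\sqrt m}\sum_j\E[g\mid x^j], & T_m&:=\frac1{\sqrt m}\sum_j\big(g(P_j)-\E[g\mid x^j]\big).
  \end{align*}
  Then \(\sqrt m(U_m-L_s(\rho))=W_m-R_m\), while \(S_m:=Y_m+T_m=m^{-1/2}\sum_jg(P_j)\) depends only on the instance.
  Let \(\Sigma^m\) be the covariance matrix of \((R_m,T_m)\) given the final history, and let \(\tau_m^2:=\frac1m\sum_j\E[g^2\mid x^j]\).
  Conditional independence gives
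  \[ \Sigma^m_{22}\le\tau_m^2,\qquad\frac1m\sum_jF_g(x^j)=\Sigma^m_{11}+2\Sigma^m_{12}+\Sigma^m_{22}-\tau_m^2. \]
  Moreover \(\tau_m^2\to\tau^2\) in \(L^1\), because \(\tau_m^2\) is a conditional expectation of \(\frac1m\sum_jg(P_j)^2\).

  \emph{The limit.}
  The variables \(Y_m,\Sigma^m,R_m,T_m\) are bounded in \(L^2\).
  Along a further subsequence, \((W_m,Y_m,\Sigma^m,R_m,T_m)\) therefore converges in law to some \((W,Y,\Sigma,R,T)\), with \(W\in[-\infty,\infty]\).
  The sum \(S:=Y+T\) is \(\mathcal N(0,\tau^2)\), and by \Cref{th:direction}, almost surely,
  \begin{equation}\label{eq:sigma}
    \Sigma_{22}\le\tau^2,\qquad\Sigma_{11}+2\Sigma_{12}+\Sigma_{22}-\tau^2\ge w.
  \end{equation}
  Given the history, \((R_m,T_m)\) is a sum of \(m\) independent centred vectors of size \(O(m^{-1/2})\).
  Its conditional characteristic function at a fixed \(t\in\mathbb R^2\) is thus \(\exp(-t^\top\Sigma^mt/2)+O(m^{-1/2})\), uniformly in the history.
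  Multiply by a bounded continuous function of \((W_m,Y_m,\Sigma^m)\), take expectations and pass to the limit.
  This shows that \((R,T)\) is \(\mathcal N(0,\Sigma)\) given \((W,Y,\Sigma)\).

  \emph{A change of measure.}
  Let \(\omega\ge0\) be bounded and continuous, and let \(K>0\).
  The random profile lies in \(\mathcal U\) with probability tending to one, so conditioning on the instance gives
  \begin{align*}
    \E[\omega(S_m)\one\{W_m<R_m\}]&\le\delta\,\E\omega(S_m),\\
    \E[\omega(S_m)\min\{(W_m-R_m)_+,K\}]&\le\mathcal E_m\,\E\omega(S_m)+o(1).
  \end{align*}
  The integrands on the left are bounded and lower semicontinuous, so both inequalities pass to the limit.
  By monotone convergence, the limiting inequalities also hold for \(K=\infty\) and \(\omega(S)=\exp(S^2/(2\tau^2+2\zeta))\), which is integrable.
  Under the probability \(\tilde\Pr\) with density proportional to this \(\omega(S)\),
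  \begin{equation}\label{eq:tilted}
    \tilde\Pr(W<R)\le\delta,\qquad\tilde\E(W-R)_+\le\mathcal E.
  \end{equation}
  Given \((W,Y,\Sigma)\), the change of measure reweights \(\mathcal N(0,\Sigma)\) by \(\exp((Y+T)^2/(2\tau^2+2\zeta))\).
  Put \(I:=\tau^2+\zeta-\Sigma_{22}\ge\zeta\).
  Completing the square shows that \((R,T)\) remains Gaussian, with the variance of \(T\) multiplied by \((\tau^2+\zeta)/I\) and the law of \(R\) given \(T\) unchanged.
  The new conditional variance of \(R\) is therefore
  \[ \varsigma^2:=\Sigma_{11}+\frac{\Sigma_{12}^2}{I}\ge\Sigma_{11}+2\Sigma_{12}-I\ge w-\zeta, \]
  by \eqref{eq:sigma}.
  With \(B:=(W-\tilde\E[R\mid W,Y,\Sigma])/\varsigma\), the inequalities \eqref{eq:tilted} give
  \[ \tilde\E\,\Phi(-B)\le\delta,\qquad\mathcal E\ge\tilde\E[\varsigma\,\psi(B)]\ge\sqrt{w-\zeta}\;\tilde\E\,\psi(B). \]

  \emph{The constant.}
  Let \(\Lambda:=\Phi(q_\delta)/\Phi'(q_\delta)\).
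  The function \(\psi(b)+\Lambda\Phi(-b)\) has derivative \(\Phi(b)-\Lambda\Phi'(b)\).
  Since \(\Phi/\Phi'\) is increasing, its minimum over \([-\infty,\infty]\) is at \(q_\delta\). Hence
  \[ \tilde\E\,\psi(B)\ge\kappa_\delta+\Lambda\big(\delta-\tilde\E\,\Phi(-B)\big)\ge\kappa_\delta. \]
  Let \(\zeta\downarrow0\) and \(w\uparrow V_*\).
\end{proof}

\begin{proof}[Proof of \Cref{th:new}]
  Part (i) is \Cref{th:upper}.
  For part (ii), let \(\mathcal U\) be an open neighbourhood of \(G\).
  The law \((1-\eps)P^{(d)}+\eps Q\) is within \(1/d+\eps\) of \(P\) in Wasserstein-1 distance, so \(\Gamma\in\mathcal U\) for all large \(d\) and small \(\eps\).
  By \Cref{th:truncation,th:lower}, the supremum of \(\sqrt m\,\E(U_m-L_s(\rho))_+\) over instances with profile in \(\mathcal U\) has lower limit at least
  \[ \kappa_\delta\sqrt{(1-\eps)^3\,V\big(G,n/(1-\eps)\big)}, \]
  which tends to \(\kappa_\delta\sqrt{V(G,n)}\) as \(\eps\to0\).
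  Apply this to a sequence of balls shrinking to \(G\).
  Letting the radius decrease slowly enough with \(m\), and choosing for each \(m\) an instance that nearly attains the supremum, gives the required sequence.
  If \(G\) is carried by Bernoulli laws, then \(P^{(1)}=P\) and we may take \(d=1\) throughout.
\end{proof}

\section{Finite Datasets and the Size of the Savings}\label{section:savings}

Part of the gain is available in closed form at every \(m\).
The following certificate combines a two-stage Neyman allocation with an empirical Bernstein argument in the style of \citet{maurer09}.
Both ingredients are standard, and its constant is not optimal.

Let \(n=4k+2K\) for positive integers \(k\) and \(K\).
First read \(k\) pairs of losses \((X,X')\) from each example, and let \(\hat\sigma_j^2\) be the average of \((X-X')^2/2\) over the pairs of example \(j\).
Then read \(N_j:=k+\lfloor Km\hat\sigma_j/\sum_i\hat\sigma_i\rfloor\) fresh pairs \((X_{ij},X'_{ij})\) from example \(j\), with \(0/0=0\).
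This uses at most \(nm\) evaluations. Put
\[ \hat L:=\sum_{j=1}^m\sum_{i=1}^{N_j}\frac{X_{ij}+X'_{ij}}{2mN_j},\qquad\hat V:=\sum_{j=1}^m\sum_{i=1}^{N_j}\Big(\frac{X_{ij}-X'_{ij}}{2mN_j}\Big)^2. \]

\begin{theorem}[Closed-form certificate]\label{th:closed}
  For every instance and \(\delta\in(0,1)\), with probability at least \(1-\delta\),
  \[ L_s(\rho)\le\hat L+\sqrt{2\hat V\log\frac2\delta}+\frac4{3km}\log\frac2\delta. \]
  Moreover, for every \(\theta\in(0,1)\),
  \[ \E\hat V=\E(\hat L-L_s(\rho))^2\le\frac{(\int\sigma\,dG_s)^2}{2Km\sqrt{1-\theta}}+\frac1{2km}\int\sigma^2e^{-k\theta^2\sigma^2}dG_s. \]
\end{theorem}

\begin{proof}
  We use the inequality \(\Pr(\sum_i\xi_i\le\sum_i\E\xi_i-t)\le\exp(-t^2/(2\sum_i\E\xi_i^2))\) for independent \(\xi_i\ge0\) and \(t>0\) \citep{maurer03}.
  Write \(\sigma_j=\sigma(P_j)\), \(b=1/(km)\) and \(y=\log(2/\delta)\).
  Given the first stage, \(\hat L\) is unbiased with variance \(v=\sum_j\sigma_j^2/(2m^2N_j)\), and \(\hat V\) has mean \(v\).
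  The summands of \(\hat L\) lie in \([0,b]\) and those of \(\hat V\) in \([0,b^2/4]\).
  By Bernstein's inequality and the inequality above, with probability at least \(1-\delta\),
  \[ L_s(\rho)-\hat L\le\sqrt{2vy}+by/3\qquad\text{and}\qquad v\le\hat V+b\sqrt{vy/2}. \]
  The second statement implies \(\sqrt v\le\sqrt{\hat V}+b\sqrt{y/2}\), and substitution proves the first claim.

  If \(\sigma_j>0\), the same inequality gives \(\Pr(\hat\sigma_j^2\le(1-\theta)\sigma_j^2)\le e^{-k\theta^2\sigma_j^2}\).
  On this event we use \(N_j\ge k\), and otherwise \(N_j\ge Km\sqrt{1-\theta}\,\sigma_j/\sum_i\hat\sigma_i\).
  Since \(\E\hat\sigma_i\le\sigma_i\),
  \[ \E\frac{\sigma_j^2}{N_j}\le\frac{\sigma_j\sum_i\sigma_i}{Km\sqrt{1-\theta}}+\frac{\sigma_j^2}ke^{-k\theta^2\sigma_j^2}. \]
  Sum over \(j\) and divide by \(2m^2\).
\end{proof}

We finish by comparing \(V\) with the constants of earlier methods.

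\begin{theorem}[Size of the savings]\label{th:savings}
  Let \(L:=\int\mu\,dG\), \(\bar\sigma:=\int\sigma\,dG\) and \(\bar v:=\int\sigma^2\,dG\), and let \(f\) be the fractional part of \(n\).
  \begin{enumerate}
    \item[(a)] We have \(nV(G,n)\to\bar\sigma^2\) as \(n\to\infty\), and for every \(n>0\),
    \[ \frac{\bar\sigma^2}n\le V(G,n)\le\frac{\bar v}n+\frac{f(1-f)}{n^2}\Var_G\mu. \]
    \item[(b)] Let \(n\in\mathbb N\), and let \(U_m\) be certificates that evaluate every example exactly \(n\) times, as in \Cref{th:old}.
    Whenever \(G_s\to G\),
    \[ \liminf_{m\to\infty}\sqrt m\,\E(U_m-L_s(\rho))_+\ge\kappa_\delta\sqrt{\bar v/n}. \]
    \item[(c)] Let \(G\) put mass \(\alpha\in(0,1)\) on \(\operatorname{Bernoulli}(\frac12)\) and the rest on zero loss, so that \(\bar v=\alpha/4\) and \(\bar\sigma^2=\alpha^2/4\).
    Then \(V(G,n)\le3\alpha^2/(2n)\) for \(n\ge4\log_2(1/\alpha)+9\), and \(V(G,n)\ge\frac14\alpha(1-\alpha)2^{-n/(1-\alpha)}\) for every \(n>0\).
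  \end{enumerate}
\end{theorem}

\begin{proof}
  (a) Rounding increases \(\sigma^2\) by between \(0\) and \(1/(4d^2)\).
  We may therefore work with rounded laws, letting \(d\to\infty\) in the upper bounds.

  For any rule, differentiate \(\E_P\varphi=\mu(P)\) along the exponential tilts of \(P\).
  This gives \(\sigma^2=\E_P[(\varphi-\mu)\sum_{i\le N}(X_i-\mu)]\).
  The Cauchy--Schwarz inequality and Wald's identity yield \(\sigma^2\le\Var_P\varphi\cdot\E_PN\), the sequential Cram\'er--Rao bound.
  Taking square roots, integrating and applying Cauchy--Schwarz again gives \(\bar\sigma^2\le v(r,G)\,c(r,G)\).

  For the upper bound, draw \(N\in\{\lfloor n\rfloor,\lceil n\rceil\}\) with mean \(n\), independently of the losses, and report \(L+\frac1n\sum_{i\le N}(X_i-L)\).
  Its variance is \(\sigma^2/n+f(1-f)(\mu-L)^2/n^2\).

  For the limit we may assume \(\bar\sigma>0\).
  Compute \(\hat\sigma\) from \(k\) pairs, and report the mean of \(k+\lfloor K\hat\sigma/\bar\sigma\rfloor\) fresh pairs.
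  This rule costs at most \(4k+2K\).
  By the last step in the proof of \Cref{th:closed}, its variance is at most \(\bar\sigma^2/(2K\sqrt{1-\theta})+1/(2k^2\theta^2)\).
  Take \(k=\lfloor n^{2/3}\rfloor\) and \(K=\lfloor n/2\rfloor-2k\), and let \(n\to\infty\) and then \(\theta\to0\).

  (b) Assume \(\bar v>0\). For \(\theta>0\), tilt each \(P_j\) by \(e^{\theta x/\sqrt m}\).
  The risk becomes \(L'=L_s(\rho)+(\theta\bar v+o(1))/\sqrt m\).
  The likelihood ratio is an increasing function of \(m^{-1/2}\sum_{i,j}(X_{ij}-\mu(P_j))\).
  This statistic converges to \(\mathcal N(0,n\bar v)\) on the original instances and to \(\mathcal N(\theta n\bar v,n\bar v)\) on the tilted ones.
  The event \(\{U_m<L'\}\) has tilted probability at most \(\delta\).
  By the Neyman--Pearson lemma, its original probability is at most \(\Phi(\theta\sqrt{n\bar v}-q_\delta)+o(1)\).
  Letting \(\theta\bar v\downarrow t\), we obtain for every \(t>0\)
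  \[ \liminf_m\Pr\big(\sqrt m(U_m-L_s(\rho))>t\big)\ge\Phi\big(q_\delta-t\sqrt{n/\bar v}\big). \]
  Integrate over \(t\) and apply Fatou's lemma.

  (c) Take \(d=1\) and read \(k=\lfloor(n-1)/2\rfloor\) losses.
  If all are zero, report one fresh loss, and otherwise report the mean of \(\lceil k/\alpha\rceil\) fresh losses.
  The cost is at most \(2k+1\le n\) and the variance is at most \(\frac\alpha4(2^{-k}+\alpha/k)\).
  The condition on \(n\) gives \(k\ge\max\{4,\,2\log_2(1/\alpha),\,n/3\}\).
  Hence \(k2^{-k}\le2^{-k/2}\le\alpha\), and the variance is at most \(\alpha^2/(2k)\le3\alpha^2/(2n)\).

  Conversely, take a rule of cost at most \(n\), and let \(p_t\) be the probability that it stops at time \(t\) when fed only zeros.
  Then \(\sum_ttp_t\le n/(1-\alpha)\).
  Counting only the runs that see no nonzero loss,
  \[ v(r,G)\ge\sum_tp_t\min_y\big\{(1-\alpha)y^2+\alpha2^{-t}(y-\tfrac12)^2\big\}\ge\frac{\alpha(1-\alpha)}4\sum_tp_t2^{-t}. \]
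  Jensen's inequality finishes the proof.
\end{proof}

For \(0<L<1\), the central limit theorem and a second-order expansion of \(\kl\) show that \(\sqrt m\) times the excess of \Cref{th:old} tends to
\[ \E\Big(\sqrt{2L(1-L)\log(1/\delta)/n}+\sqrt{\bar v/n}\;Z\Big)_+. \]
This is strictly larger than \(\kappa_\delta\sqrt{\bar v/n}\), since \(\bar v\le L(1-L)\) and \(q_\delta<\sqrt{2\log(1/\delta)}\).
By (a), it is therefore strictly larger than the constant of \Cref{th:new}.
By (b) and (c), no refinement of the tail inequality can bring full passes within a bounded factor of the optimum.
The lower bound in (c), with \(n\) fixed and \(\alpha\to0\), shows that no method comes within a bounded factor of the Neyman variance \(\bar\sigma^2/n\) either.

\Cref{th:new} also covers \(n<1\), where the dataset is too large for even one pass.
Here \citet{biggs22} suggests sampling examples uniformly, which has variance constant \((\bar v+\Var_G\mu)/n\) even with a bound of Gaussian width such as Gaffke's.
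By (a), \(V(G,n)\) is smaller than this by at least \(\Var_G\mu\).

\end{document}
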